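# Physics-informed radial basis networks at the Shannon limit: The asymptotically exact number of Gaussian neurons for band-limited solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

A physics-informed radial basis network (PIRBN) keeps its Gaussian neurons at fixed centres and trains their amplitudes and widths. We determine how many neurons it needs at high frequency. Let $\mathcal N(k)$ be the Shannon number of the functions with frequencies at most $k$ on a bounded domain in $\mathbb R^d$ whose boundary has measure zero. For accuracies $\varepsilon$ with $\log k\ll\log(1/\varepsilon)\ll k$, we prove that $(1+o(1))\mathcal N(k)/2$ neurons on a uniform grid are necessary and sufficient to approximate all such functions bounded by one. The grid is then coarser than the Nyquist grid, with one neuron per wavelength in one dimension. If the centres, or the centres and the full covariances, are also trained, the answer for $d\ge2$ is $(1+o(1))\mathcal N(k)/p$, where $p$ is the number of parameters per neuron. For $d=1$, training the centres gains nothing to leading order. Moreover, gradient descent on the physics-informed loss attains these counts from a specially designed initialisation, in a number of steps polynomial in $k$ and $1/\varepsilon$. This holds for polynomially bounded linear problems with band-limited solutions, and for nonlinear ones that also satisfy a quasar-convexity condition. The neural tangent kernel stays local throughout the training.

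*Keywords: Physics-informed radial basis network, variable shape parameter, band-limited function, Shannon number, gradient descent*

## 1. Introduction

Physics-informed neural networks solve partial differential equations (PDEs) by minimising the residuals of the equation and of its boundary conditions [1]. They often fail when the solution oscillates rapidly, and the neural tangent kernel (NTK) has been used to study why [2]. To deal with such solutions, Bai et al. [3] introduced the physics-informed radial basis network (PIRBN). It has one hidden layer of local neurons whose centres stay fixed, preferably on a uniform grid, while every amplitude and every width is trained. Their experiments at high frequency were successful, but their theory concerns infinitely many neurons. It leaves open which frequencies a PIRBN of a given size can resolve, and what is gained by training the widths.

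The second question is much older than the PIRBN. Kansa and Carlson [4] and Fornberg and Zuev [5] observed large gains in accuracy when the shape parameter varies between centres. The theory is best developed for a shared width. Hangelbroek and Ron [6, Proposition 1] give exponential accuracy for functions of bandwidth $k$ on a grid of spacing $h<\pi/k$, which is the Nyquist condition. Adcock et al. [7] analysed shared widths on an interval, with additional centres outside it. For free centres and widths, Hangelbroek and Ron [6] obtained $N$-term rates on smoothness classes, and Erb et al. [8] treated anisotropic Gaussians. Ma et al. [9] studied the number of components needed to approximate Gaussian location mixtures. The recent work [10] develops a sharp one-variable theory for fixed targets as the error tends to zero. To our knowledge, none of these works determines the resolution limit of Gaussian networks with trainable shapes in $\mathbb R^d$.

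Convergence proofs for physics-informed training usually rest on a positive definite NTK at the sample points, as in Gao et al. [11] and Lyu [12]. Such arguments need an overparameterised network, so they do not describe a network of minimal size.

In this work, we find the resolution limit and show that training can attain it. The main contributions are as follows:

i) We prove that a grid of local Gaussian neurons approximates all bounded band-limited functions with exponential accuracy once the number of trainable parameters exceeds the Shannon number by any fixed factor greater than one. In one dimension, at most two parameters per neuron count.

ii) We prove that, below the Shannon number by a fixed factor, the worst-case error cannot decay faster than a power of $k$. For fixed centres off a grid, this assumes coefficients of size at most $\exp(k^{O(1)})$. Under this assumption, no arrangement of fixed centres has a better threshold than the uniform grid.

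iii) We construct an initialisation, independent of the PDE, from which gradient descent attains the threshold. The result covers linear problems and quasar-convex nonlinear problems, under polynomial bounds on the operator and the data.

The main difficulty lies in i). Counting parameters suggests the threshold, but it does not show that a nonlinear system has real solutions for all right-hand sides. Indeed, the count is wrong for free centres in one dimension. Our construction assigns different widths to different thin shells of frequencies, and places large neurons where their combined output cancels.

Several of the tools are known. The convex weight that separates the shells is in the spirit of Viro's patchworking [13]. The rank argument follows the degeneration method used for toric secant varieties by Laface et al. [14]. We also use Kendall's formula for the variance of a lattice count [15] and Graves' iteration [16]. The lower bounds combine results of Landau [17], Warren [18] and Kalai et al. [19].

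Section 2 recalls the networks and the Shannon number. Section 3 states the theorems and constructs the initialisation. Section 4 applies the theorems to three PDEs, and Section 5 concludes. The proofs are in the appendices.

## 2. A recap of PIRBN and the Shannon number

### 2.1. Physics-informed radial basis network

Throughout, $\Omega\subset\mathbb R^d$ is a fixed bounded connected open set whose boundary has measure zero. We write $C^r$ for the functions on $\Omega$ with uniformly continuous derivatives up to order $r$, and
$$\|g\|_r=\max_{|\alpha|\le r}\sup_\Omega|\partial^\alpha g|.$$
A Gaussian network with $N$ neurons is
$$u_\theta(x)=\sum_j\gamma_ja_j\exp\left(-|B_j(x-c_j)|^2\right).\tag{1}$$
The fixed factors $\gamma_j>0$ replace the factor $N^{-1/2}$ of [3]. The real trainable parameters are collected in $\theta$, which carries the Euclidean norm. We consider three types of network.

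| Type | Trained quantities | Parameters per neuron, $p$ |
|---|---|---|
| I (the PIRBN) | $a_j$ and $b_j$, where $B_j=b_j\mathrm{Id}$ | $2$ |
| II | $a_j$, $b_j$ and $c_j$ | $d+2$ |
| III | $a_j$, $c_j$ and a symmetric matrix $B_j$ | $(d+1)(d+2)/2$ |

Trainable centres and anisotropic neurons are used for PDEs in [20], for example. We put
$$p_*=p\quad(d\ge2),\qquad p_*=2\quad(d=1).$$

A PDE with its boundary conditions is described by a residual map $\mathcal F:C^r\to H$, where $H$ is a real Hilbert space. Typically $H=L^2(\Omega)\times L^2(\partial\Omega)$, or $H$ is a space of values at sample points. The loss and the gradient descent iteration are
$$\mathcal L(\theta)=\tfrac12\|\mathcal F(u_\theta)\|^2,\qquad\theta_{n+1}=\theta_n-\lambda\nabla\mathcal L(\theta_n).\tag{2}$$
The NTK is $\mathbf K_\theta(x,x')=\nabla_\theta u_\theta(x)\cdot\nabla_\theta u_\theta(x')$. The blocks of the physics-informed NTK in [2, 3] are formed from its derivatives in $x$ and $x'$.

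### 2.2. Band-limited functions

Let $\mathcal B_k$ be the set of real functions on $\mathbb R^d$ that are bounded by $1$ and whose Fourier transform is supported in the closed ball of radius $k$. It contains, for instance, all convex combinations of waves $\cos(\omega\cdot x+\phi)$ with $|\omega|\le k$. If $V_d$ is the volume of the unit ball, the Shannon number is
$$\mathcal N(k)=V_d|\Omega|\left(\frac k{2\pi}\right)^d.\tag{3}$$
It is the asymptotic number of degrees of freedom of these functions on $\Omega$ [17]. By scaling, a large $k$ on a fixed domain is equivalent to a fixed $k$ on a large domain.

## 3. The resolution limit of Gaussian networks

### 3.1. Number of neurons

**Theorem 3.1.1.** *Fix a type of network, an integer $r\ge0$ and a number $\sigma>0$ with*
$$V_d\sigma^d<p_*(2\pi)^d.\tag{4}$$
*There is a constant $C$ with the following property. Let $k\ge2$ and $0<\varepsilon\le1/2$, and put $h=\sigma/k$ and $L=\log(k/\varepsilon)$. There is a network whose neurons are attached to distinct points of $h\mathbb Z^d$ within distance $ChL$ of $\Omega$. In type I, these points are the centres. Its parameter space contains a ball $\mathfrak B$ such that:*

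*(a) For every $f\in\mathcal B_k$, some $\theta\in\mathfrak B$ satisfies $\|u_\theta-f\|_r\le\varepsilon$.*

*(b) For every $\theta\in\mathfrak B$, we have $|\gamma_ja_j|\le(k/\varepsilon)^C$, and*
$$|\partial_x^\alpha\partial_{x'}^{\alpha'}\mathbf K_\theta(x,x')|\le\varepsilon\quad\text{if }|\alpha|,|\alpha'|\le r\text{ and }|x-x'|\ge ChL.$$

*Proof.* See Appendix B.1.

**Theorem 3.1.2.** *(a) Fix $0<\delta<1$ and $A\ge1$. Consider the networks of one type with $N$ neurons, where $pN\le(1-\delta)\mathcal N(k)$. In type I, prescribe the centres in advance and adopt either of the following conventions:*

- *the centres lie on a grid $h\mathbb Z^d$ with $k^{-A}\le h\le1$, within distance $k^A$ of $\Omega$, and the parameters are unrestricted;*
- *the centres are arbitrary, and $|\gamma_ja_j|\le\exp(k^A)$.*

*In types II and III, no restriction is imposed. There is a constant $C=C(\Omega,\delta,A)$ such that, for all large $k$, some $f\in\mathcal B_k$ satisfies $\|u_\theta-f\|_0\ge k^{-C}$ for all admissible $\theta$.*

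*(b) If $d=1$ and $2\le2N\le\mathcal N(k)$, every network (1) satisfies $\|u_\theta-\cos(k\,\cdot)\|_0\ge1$.*

*Proof.* See Appendix B.2.

Let $N(k,\varepsilon)$ be the least number of neurons with which networks of the given type approximate every $f\in\mathcal B_k$ to within $\varepsilon$, uniformly on $\Omega$. In type I, either convention may be used, with $A=2$.

**Corollary 3.1.3.** *If $k\to\infty$ with $\log(1/\varepsilon)/\log k\to\infty$ and $\log(1/\varepsilon)/k\to0$, then*
$$N(k,\varepsilon)=(1+o(1))\frac{\mathcal N(k)}{p_*}.\tag{5}$$
*Moreover, for each $\delta>0$ there is $c_\delta>0$ such that $N(k,e^{-c_\delta k})\le(1+\delta)\mathcal N(k)/p_*$ for all large $k$.*

*Proof.* Theorem 3.1.2 gives the lower bound. Since $|\partial\Omega|=0$, the number of neurons in Theorem 3.1.1 is at most $(1+o(1))|\Omega|(k/\sigma)^d$ as $L/k\to0$. Taking $\sigma$ close to the limit in (4) gives both upper bounds. ∎

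**Remark 3.1.4.** A sum of Gaussians with a shared width and $n$ distinct centres on a line is a positive function times a sum of at most $n$ real exponentials. It therefore has at most $n-1$ sign changes. On the unit cube, a tensor grid with a shared width thus needs $\lfloor k/\pi\rfloor^d$ neurons to approximate all the functions $\cos(kx_i)$ with error below $1$. By (5), a PIRBN needs fewer neurons by the asymptotic factor $2^{d+1}/V_d$. This factor equals $2$, $8/\pi$ and $12/\pi$ for $d=1,2,3$, and grows faster than exponentially with $d$.

### 3.2. Training by gradient descent

Fix $A\ge1$. Assume that $\mathcal F$ is Fréchet differentiable, that $\mathcal F(u^*)=0$ for some $u^*\in C^r$, and that, for all $u,v\in C^r$,
$$\|\mathcal F(0)\|\le k^A,\qquad\|\mathcal F'(u)\|\le k^A,\qquad\|\mathcal F'(u)-\mathcal F'(v)\|\le k^A\|u-v\|_r,\tag{6}$$
$$\langle\mathcal F(u),\mathcal F'(u)(u-u^*)\rangle\ge k^{-A}\|\mathcal F(u)\|^2.\tag{7}$$
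Condition (7) is quasar-convexity, introduced as weak quasi-convexity by Hardt et al. [21]. It concerns the PDE in function space and does not involve the network. Every linear problem with a solution in $C^r$ satisfies it.

**Theorem 3.2.1.** *Assume (4), and allow $C$ to depend also on $A$. The network in Theorem 3.1.1 can be chosen together with an initial point $\theta_0$, a learning rate $\lambda$ and a number of steps $n_*\le(k/\varepsilon)^C$, all independent of $\mathcal F$, such that the following holds. For every $\mathcal F$ satisfying (6) and (7), the iterates $\theta_0,\dots,\theta_{n_*}$ of (2) lie in $\mathfrak B$, and*
$$\|\mathcal F(u_{\theta_{n_*}})\|\le\varepsilon+k^{2A}\inf_{f\in\mathcal B_k}\|u^*-f\|_r.\tag{8}$$

*Proof.* See Appendix B.3.

**Remark 3.2.2.** By Theorem 3.1.1(b), the NTK remains local during the whole training. Estimate (8) bounds the residual in the norm used for the loss. It bounds the solution error when the PDE is stable in that norm, as in Section 4. For a loss on finitely many sample points, it bounds only the training loss.

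### 3.3. Parameter initialisation

The width of a neuron affects the output only if its amplitude is nonzero. We therefore give most neurons a large amplitude and call them *active*. The remaining *passive* neurons have amplitude zero at the reference point. If the active neurons form a periodic pattern, their output has frequencies on a discrete family of spheres. We assign a class of active neurons to each gap between consecutive spheres, so that the output of this class vanishes on the frequencies for which it is responsible. A small fraction of passive neurons deals with the spheres themselves.

Let $\mathcal P$ be the complex span of the following $p$ *basis polynomials*: $1,|\xi|^2$ in type I; $1,\xi_1,\dots,\xi_d,|\xi|^2$ in type II; and all monomials of degree at most two in type III.

**Lemma 3.3.1.** *Assume (4). There exist numbers $0=s_0<\dots<s_m$ with $s_m>\sigma^2$, bounded open intervals $U_l\supset[s_{l-1},s_l]$, and positive integers $q_0\mid q$, with the following property. Each site $j\in\mathbb Z^d$ can be given a class $l\in\{1,\dots,m\}$, a status (active or passive) and an offset $\beta_j\in[0,1]$ so that:*

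*(a) This labelling is $q\mathbb Z^d$-periodic. The active sites, with their classes and offsets, are $q_0\mathbb Z^d$-periodic.*

*(b) If class $l$ has active sites, then $|\xi|^2\notin U_l$ for all $\xi\in(2\pi/q_0)\mathbb Z^d$.*

*(c) Let $S$ be any of the finitely many nonempty sets*
$$S_l(\kappa_1)=\{n\in\mathbb Z^d:|\kappa_1+2\pi n/q|^2\in U_l\},\qquad|\kappa_1|\le\sqrt{s_m}+1.$$
*For $\kappa\in\mathbb R^d$, put $\xi_n=\kappa+2\pi n/q$ and form the matrix*
$$\mathbf A_{l,S}(\kappa)=\left(P(\xi_n)e^{-\beta_j|\xi_n|^2-\mathrm i\xi_n\cdot j}\right)_{n\in S,\ (j,P)}.\tag{9}$$
*Here $j$ runs over the sites of class $l$ in $[0,q)^d$. For active $j$, $P$ runs over the basis polynomials, and for passive $j$, $P=1$. Then some $|S|\times|S|$ minor $D_{l,S}(\kappa)$ is not identically zero.*

*Proof.* See Appendix A.

These data do not depend on $k$ or $\varepsilon$. Choose $2\ge\tau_1>\dots>\tau_m\ge1$. Let $\ell$ be a continuous function on $[0,s_m]$ that equals
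$$\ell_l(s)=\alpha_l-\tau_ls\quad\text{on }[s_{l-1},s_l].$$
Then $\ell$ is convex and decreasing, and $\ell>\ell_l$ outside $[s_{l-1},s_l]$. Fix $\sigma_0\in(\sigma,\sqrt{s_m})$. After adding a constant to $\ell$, we can find $c>0$ with
$$\ell(\sigma_0^2)\ge4c,\qquad\ell(s_m)\le-4c,\qquad\ell-\ell_l\ge4c\ \text{ on }[0,s_m]\setminus U_l.\tag{10}$$

For a large constant $K$, set
$$T=K\log(k/\varepsilon),\qquad\rho=e^{-cT}.$$
For a site $j$ of class $l$, put $t_j=T\tau_l+\beta_j$ and
$$\gamma_j=e^{T\alpha_l}\left(\frac\pi{t_j}\right)^{d/2},\qquad\bar c_j=hj,\qquad\bar B_j=\frac{\mathrm{Id}}{2h\sqrt{t_j}},\qquad\bar a_j=\begin{cases}1,&j\text{ active},\\0,&j\text{ passive}.\end{cases}\tag{11}$$
At frequency $\xi/h$, a neuron of class $l$ has size about $e^{T\ell_l(|\xi|^2)}$. Hence each class dominates the others on its own shell.

The network consists of the sites with $\operatorname{dist}(hj,\Omega)\le C_1hT$, where $C_1$ is fixed in Appendix B.1. Thus $O(\log(k/\varepsilon))$ layers of the outer edge neurons recommended in [3] are enough. The ball $\mathfrak B$ has radius $\rho$ and is centred at the reference point $\bar\theta$ given by (11). Finally, $\theta_0$ is the correction of $\bar\theta$ that Appendix B.1 produces for the target $f=0$.

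## 4. Examples

The examples below are consequences of the theorems, not numerical experiments. We take $r=2$ and measure all residuals in $L^2$.

### 4.1. 1D high-frequency problem

Following [3], consider
$$u''=-4\mu^2\pi^2\sin(2\mu\pi(x-x_0)),\qquad u(x_0)=u(x_0+1)=0,$$
where $\mu$ is a positive integer. The solution lies in $\mathcal B_k$ with $k=2\pi\mu$, and $\mathcal N(k)=2\mu$. The uniform error is at most twice the norm of the residual.

Fix $\delta>0$. For large $\mu$, gradient descent trains a PIRBN with at most $(1+\delta)\mu$ neurons to any error $\varepsilon\ge e^{-c'\mu}$, where $c'=c'(\delta)>0$. Translating the grid with the domain shows that the constants do not depend on $x_0$.

In the other direction, an approximation with error below $1$ has at least $2\mu-1$ sign changes. By Appendix B.2, it needs more than $\mu$ Gaussian neurons, even with free centres. By Remark 3.1.4, it needs at least $2\mu$ neurons if their width is shared.

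### 4.2. Wave equation

Consider $u_{tt}=4u_{xx}$ on $(0,1)^2$ with initial data and Dirichlet data, and suppose that the solution lies in $\mathcal B_k$. An example is $\cos(2\mu\pi t)\sin(\mu\pi x)$, with $k=\sqrt5\mu\pi$. By d'Alembert's formula, the residuals control the $L^2$ error. Here $\mathcal N(k)=k^2/(4\pi)$. Up to a factor $1+\delta$, gradient descent therefore succeeds with
$$\frac{k^2}{8\pi},\qquad\frac{k^2}{16\pi},\qquad\frac{k^2}{24\pi}$$
neurons of types I, II and III, respectively. These counts are optimal for the class $\mathcal B_k$, although a particular solution may need fewer neurons.

### 4.3. A nonlinear equation

Let $\Omega$ be smooth. Consider $-\Delta u+4u+\sin u=g$ with Dirichlet data, where the data have size $k^{O(1)}$ and the solution $u^*$ lies in $C^2$. Give the boundary residual a weight $w$, and write $\mathcal Av=(-\Delta v+4v,\ wv|_{\partial\Omega})$. For a large fixed $w$, the standard duality estimate gives
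$$\|v\|_{L^2(\Omega)}\le\tfrac14\|-\Delta v+4v\|_{L^2(\Omega)}+C_\Omega\|v\|_{L^2(\partial\Omega)}\le\tfrac13\|\mathcal Av\|.$$
With $v=u-u^*$, both $\mathcal F(u)$ and $\mathcal F'(u)v$ differ from $\mathcal Av$ by at most $\frac13\|\mathcal Av\|$. Hence
$$\langle\mathcal F(u),\mathcal F'(u)v\rangle\ge\tfrac29\|\mathcal Av\|^2\ge\tfrac18\|\mathcal F(u)\|^2,\qquad\|v\|_{L^2(\Omega)}\le\tfrac12\|\mathcal F(u)\|.$$
Thus (6) and (7) hold for a suitable $A$, and (8) bounds the $L^2$ error.

## 5. Conclusion

For band-limited functions and accuracies in the range of Corollary 3.1.3, a Gaussian network with trainable widths needs asymptotically one trainable parameter per Shannon degree of freedom. The only exception among the three types is that trainable centres add nothing in one dimension. The limit is attained by local neurons attached to a uniform grid. Under (6) and (7), gradient descent reaches it from a designed initialisation.

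The results are asymptotic and do not yet give a practical algorithm. The exponents in the coefficient bound and in the number of steps depend on the margin in (4) and may be very large. We have not bounded the cost of computing $\theta_0$, and we make no claim about the random initialisation of [3]. The training theorem does not cover nonlinear problems that violate (7), and we have not verified (7) for the nonlinear spring problem of [3]. Finally, for $d\ge2$, our lower bound does not determine the number of neurons at a fixed or merely algebraic accuracy.

## Appendix A. Construction of the classes of neurons

For a finite set $Y\subset\mathbb R^d$, let $z(Y)$ be the largest number of its points at which a nonzero real polynomial of degree at most two can vanish. This number is invariant under invertible affine maps, and it does not increase on passing to a subset.

### A.1. Lattice points in an annulus

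**Lemma A.1.** *Let $d\ge2$, let $R=\{R_1<|y|<R_2\}$ have volume $\mu$, and put $Y(y)=\{n\in\mathbb Z^d:y+n\in R\}$. For every prime $\varpi\ge3$,*
$$\int_{[0,1)^d}\max\{|Y(y)|-\mu,\ z(Y(y))\}\,dy\le\frac{2\mu}\varpi+C_d\varpi^{d/2}\sqrt\mu.$$

**Proof.** The periodic function $|Y(y)|$ has mean $\mu$. By Parseval's identity, its variance is $\sum_{n\ne0}|\widehat{1_R}(2\pi n)|^2$. Put $w=R_2-R_1$. We may write $R$ as a union of spheres or as a difference of balls. The Bessel bound $|J_\nu(t)|\le C_\nu t^{-1/2}$, applied in both forms, gives
$$|\widehat{1_R}(2\pi n)|\le CR_2^{(d-1)/2}|n|^{-(d-1)/2}\min(w,|n|^{-1}).$$
The variance is therefore at most $CR_2^{d-1}w\le C'\mu$.

For a residue class $a\in(\mathbb Z/\varpi\mathbb Z)^d$, let $n_a(y)$ be the number of points of $Y(y)$ in that class. Set
$$X(y)=\sum_a|n_a(y)-\mu\varpi^{-d}|.$$
The variance bound for the annulus $R/\varpi$ shows that the mean of $X$ over $[0,\varpi)^d$ is at most $C_d\varpi^{d/2}\sqrt\mu$. Clearly $|Y|-\mu\le X$.

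If a nonzero polynomial of degree at most two vanishes on a subset of $\mathbb Z^d$, then so does one with coprime integer coefficients, because the conditions are rational and linear. Its reduction modulo $\varpi$ is nonzero. By the Schwartz–Zippel lemma, it vanishes on at most $2\varpi^{d-1}$ residue classes. Hence $z(Y)\le2\mu/\varpi+X$, and averaging proves the lemma. ∎

### A.2. Rank for generic widths

Below, "generic" means outside the zero set of a nonzero real-analytic function.

**Lemma A.2.** *Let $\Xi\subset\mathbb R^d$ be a finite set of points with distinct lengths, and let $j_1,\dots,j_n\in\mathbb R^d$. For generic $(\beta_1,\dots,\beta_n)\in\mathbb R^n$, the span of the vectors*
$$\left(P(\xi)e^{-\beta_t|\xi|^2-\mathrm i\xi\cdot j_t}\right)_{\xi\in\Xi},\qquad P\in\mathcal P,\quad1\le t\le n,$$
*has codimension at most $\max\{|\Xi|-pn,\ z(\Xi)\}$ in $\mathbb C^\Xi$.*

**Proof.** Minors are analytic in the offsets, so it suffices to find one suitable choice. We use induction on $n$. The claim is trivial if $n=0$ or $|\Xi|=z(\Xi)$.

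Otherwise, restriction from $\mathcal P$ to $\mathbb C^\Xi$ is injective. Order $\Xi$ by increasing length. Gaussian elimination gives a basis of $\mathcal P$ whose first nonzero values occur at $p$ distinct points. Call this set of points $\Xi'$. As $\beta_n\to+\infty$, the corresponding vectors with $t=n$, suitably normalised, converge to the coordinate vectors of $\Xi'$.

Choose $\beta_1,\dots,\beta_{n-1}$ by the induction hypothesis for $\Xi\setminus\Xi'$. Together with the coordinate vectors of $\Xi'$, the vectors with $t<n$ then span a space of codimension at most $\max\{|\Xi|-pn,z(\Xi)\}$. Since rank is lower semicontinuous, the same bound holds for large $\beta_n$. ∎

### A.3. Proof of Lemma 3.3.1

Choose $\sigma_1>\sigma$ with $v=V_d(\sigma_1/2\pi)^d<p_*$, and put $\delta=(1-v/p_*)/4$.

*Step 1: the gaps.* For a large integer $q_0$, let $0=R_0<\dots<R_J$ be the distinct lengths of the vectors in $\mathbb Z^d$ of length at most $q_0\sigma_1/(2\pi)$. Then $2\pi R_J/q_0>\sigma$.

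To each gap $\{R_{n-1}<|y|<R_n\}$, we attach a class $l$. Denote the gap by $\mathcal R_l$ and its volume by $\mu_l$, so that $\sum_l\mu_l\le vq_0^d$. This class will have $n_l=\lceil\mu_l/p_*\rceil$ active sites modulo $q_0$. With $Y_l(y)=\{n\in\mathbb Z^d:y+n\in\mathcal R_l\}$, define its defect by
$$\Delta_l(y)=\max\{|Y_l(y)|-pn_l,\ z(Y_l(y))\}\quad(d\ge2),\qquad\Delta_l=0\quad(d=1).$$

If $d=1$, then $\mu_l=2$, $n_l=1$ and $|Y_l(y)|\le2$. If $d\ge2$, then $J=o(q_0^d)$. For $d\ge3$, this holds because squared lengths are integers. For $d=2$, it holds because the sums of two squares have density zero [22]. For $d\ge2$, Lemma A.1 and the Cauchy–Schwarz inequality give
$$\sum_l\int_{[0,1)^d}\Delta_l\le\frac{2vq_0^d}\varpi+C_d\varpi^{d/2}\sqrt{Jvq_0^d}.$$
We choose first $\varpi$ and then $q_0$ large. In every dimension, we obtain
$$\sum_ln_l\le(v/p_*+\delta)q_0^d,\qquad\sum_l\int_{[0,1)^d}\Delta_l\le\delta q_0^d.\tag{A.1}$$

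*Step 2: the spheres.* To each radius $R_n$, $0\le n\le J$, we attach a further class $l$, with
$$\mathcal R_l=\{y:\bigl||y|^2-R_n^2\bigr|<\delta'\},\qquad n_l=0,\qquad\Delta_l(y)=|Y_l(y)|.$$
Choose $\delta'>0$ so that these sets have total volume at most $\delta q_0^d$.

For every class, $\mathcal R_l$ is described by a condition $|2\pi y/q_0|^2\in U_l$, where $U_l$ is a bounded open interval. Number the classes by increasing radius, alternating between spheres and gaps. Consecutive intervals overlap. We can therefore choose $0=s_0<\dots<s_m=(2\pi R_J/q_0)^2$ with $[s_{l-1},s_l]\subset U_l$. Property (b) holds because the gaps contain no point of $\mathbb Z^d$.

*Step 3: the allocation of sites.* Let $q=q_1q_0$, and put
$$H_l=\max_y\sum_{g\in\{0,\dots,q_1-1\}^d}\Delta_l(y+g/q_1).$$
Each $\Delta_l$ is periodic, bounded, and locally constant outside a locally finite union of spheres. Its Riemann sums therefore converge uniformly in $y$. For large $q_1$, this gives $\sum_lH_l\le3\delta q^d$.

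Give class $l$ its $n_l$ active residues modulo $q_0$ and $H_l$ passive residues modulo $q$. All these sets can be chosen disjoint, since by (A.1) they occupy at most $(v/p_*+4\delta)q^d=q^d$ residues modulo $q$. Any remaining sites become passive sites of class $1$.

*Step 4: the rank.* Fix $\kappa_0$ such that the lengths $|\kappa_0+2\pi n/q|$, $n\in\mathbb Z^d$, are distinct. This only requires avoiding countably many hyperplanes. Let $S=S_l(\kappa_1)$, and split it into residue classes modulo $q_1$:
$$S_g=g+q_1Y_l(y_g),\qquad y_g=\frac{q_0\kappa_1}{2\pi}+\frac g{q_1}.$$

Consider the active columns of $\mathbf A_{l,S}(\kappa_0)$. Replacing $j$ by $j+q_0n'$ multiplies the entries in the rows $S_g$ by
$$e^{-\mathrm iq_0\kappa_0\cdot n'}e^{-2\pi\mathrm ig\cdot n'/q_1}.$$
A discrete Fourier transform in $n'\in\{0,\dots,q_1-1\}^d$ shows that the span of the active columns is the direct sum of its projections to the spaces $\mathbb C^{S_g}$.

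For generic active offsets, the projection to $\mathbb C^{S_g}$ has codimension at most $\Delta_l(y_g)$. For a gap with $d\ge2$, this is Lemma A.2. For a gap with $d=1$, there are at most two rows, and the polynomials $1$ and $|\xi|^2$ already give full rank. For a sphere, the bound is trivial. The total codimension is thus at most $H_l$.

As its offset varies, the column of any one passive site spans $\mathbb C^S$, because real exponentials with distinct exponents are linearly independent. Hence each passive site with a generic offset reduces the codimension by one, until the codimension is zero.

For each of the finitely many pairs $(l,S)$, some maximal minor at $\kappa_0$ is therefore a nonzero analytic function of the free offsets. We choose these offsets in $[0,1]$ so that none of the minors vanishes. This proves (a) and (c). ∎

## Appendix B. Proofs

### B.1. Proof of Theorem 3.1.1

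We use the construction of Section 3.3. We write $X\lesssim Y$ if, for every $\eta>0$, the bound $X\le e^{\eta T}Y$ holds once $K$ is large enough, uniformly in $k$, $\varepsilon$ and all other variables. Constants and fixed powers of $k$, $h$, $1/\varepsilon$ and $T$ are all $\lesssim1$. The constants $C_0,C_1,C_2$ do not depend on $K$, which is fixed last. The symbol $D$ before $u_\theta$ denotes differentiation in $\theta$.

*Step 1: the neurons.* Put $e_\xi(x)=e^{\mathrm i\xi\cdot x/h}$. For a site $j$ of class $l$ and a basis polynomial $P$, define
$$\psi_{j,P}=\int_{\mathbb R^d}P(\xi)e^{T\ell_l(|\xi|^2)-\beta_j|\xi|^2-\mathrm i\xi\cdot j}\,e_\xi\,d\xi.$$
By (11), $\psi_{j,1}=\partial u_\theta/\partial a_j$ at $\bar\theta$. Also, $\psi_{j,P}=P(-\mathrm ih\nabla)\psi_{j,1}$.

If $j$ is active, every $\psi_{j,P}$ is a complex linear combination of the parameter derivatives of its neuron at $\bar\theta$, with coefficients $\lesssim1$. To see this, put $y=x-c_j$ and $\varphi=e^{-b^2|y|^2}$. Then
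$$\Delta\varphi=-2b^3\partial_b\varphi-2db^2\varphi,\qquad\nabla\varphi=-\nabla_{c_j}\varphi,\qquad\nabla^2\varphi=(4b^4yy^{\mathsf T}-2b^2\mathrm{Id})\varphi.$$
In type III, the derivative in $B_j$ along a symmetric matrix $B'$ is $-2b(y^{\mathsf T}B'y)\varphi$. These identities prove the assertion.

For $\theta\in\mathfrak B$ and large $K$, we have $|c_j-hj|\le h$, and the eigenvalues of $(2hB_j)^{-2}$ are within $1$ of $t_j\in[T,2T+1]$. Hence the weighted neuron, its first parameter derivatives, and their $x$-derivatives up to order $r$ are bounded by
$$\exp\left(C_0T-\frac{|x/h-j|^2}{C_0T}\right).\tag{B.1}$$
The same bound holds for the functions $\psi_{j,P}$, for all $j\in\mathbb Z^d$.

Choose $C_1$ so that the sum of (B.1) over $|x/h-j|\ge C_1T$ is at most $\rho^4$. Then $N\lesssim1$. If $|x-x'|\ge2C'hT$, every grid point is at distance at least $C'hT$ from $x$ or from $x'$. For large $C'$, (B.1) therefore gives the kernel bound in part (b). The coefficient bound follows from (11).

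*Step 2: a norm adapted to the classes.* For $|\xi|^2\le s_m$, put $W(\xi)=e^{T\ell(|\xi|^2)}$. For complex-valued $g\in C^r$, define
$$\|g\|_W=\inf\left\{\sum_n|\nu_n|+\rho^{-2}\Big\|g-\sum_n\nu_nW(\xi_n)e_{\xi_n}\Big\|_r\right\},$$
where the infimum is over finite sums with $\nu_n\in\mathbb C$ and $|\xi_n|^2\le s_m$. This norm is invariant under complex conjugation, and
$$\|W(\xi)e_\xi\|_W\le1,\qquad\|g\|_W\le\rho^{-2}\|g\|_r,\qquad\|g\|_r\lesssim e^{T\ell(0)}\|g\|_W.\tag{B.2}$$

Let $\omega$ be Lebesgue measure, or counting measure on a translate of $(2\pi/q)\mathbb Z^d$. Suppose that
$$g=\int F(\xi)e_\xi\,d\omega(\xi),\qquad|F(\xi)|\lesssim e^{2|\xi|^2+T\ell_l(|\xi|^2)}.$$
We claim that
$$\|g\|_W\lesssim1,\quad\text{and}\quad\|g\|_W\lesssim\rho^2\ \text{ if }F(\xi)=0\text{ whenever }|\xi|^2\in U_l.\tag{B.3}$$
For the part with $|\xi|^2\le s_m$, this follows from $\ell_l\le\ell$ and from the last inequality in (10). For $s>s_m$, we have $\ell_l(s)\le-4c-(s-s_m)$. The remaining part therefore has $C^r$ norm $\lesssim\rho^4$, and (B.2) completes the proof of (B.3).

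*Step 3: the derivatives, the reference output and the target.* A neuron equals $\int F(\xi)e_\xi\,d\xi$, where
$$F(\xi)=\frac{\gamma_ja_j}{(4\pi)^{d/2}\det(hB_j)}\exp\left(-|(2hB_j)^{-1}\xi|^2-\mathrm i\xi\cdot c_j/h\right).$$
On $\mathfrak B$, this function and its first two parameter derivatives are $\lesssim(1+|\xi|)^4e^{|\xi|^2+T\ell_l(|\xi|^2)}$. Since $N\lesssim1$, (B.3) gives the operator bounds
$$\|Du_\theta\|_W+\|D^2u_\theta\|_W\lesssim1\qquad(\theta\in\mathfrak B).\tag{B.4}$$

Poisson summation gives
$$\sum_{n\in\mathbb Z^d}e^{\mathrm iq\kappa\cdot n}\psi_{j+qn,P}=\left(\frac{2\pi}q\right)^d\sum_{\xi\in\kappa+(2\pi/q)\mathbb Z^d}P(\xi)e^{T\ell_l(|\xi|^2)-\beta_j|\xi|^2-\mathrm i\xi\cdot j}\,e_\xi.\tag{B.5}$$
For active sites, the same formula holds with $q_0$ in place of $q$. Take $\kappa=0$ and $P=1$ in that version. By Lemma 3.3.1(b) and (B.3), the sum of $\psi_{j,1}$ over all active sites has $W$-norm $\lesssim\rho^2$. The sites omitted from the network contribute at most $\rho^4$ in $C^r$. Hence
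$$\|u_{\bar\theta}\|_W\lesssim\rho^2.\tag{B.6}$$

Now let $f\in\mathcal B_k$. Fix a Schwartz function $\chi$ whose Fourier transform is supported in the unit ball and which satisfies $\chi(x)=1+O(|x|^{4d+r})$. Put $f_1(x)=f(x)\chi(\rho^{1/d}x)$. Bernstein's inequality $|\partial^\alpha f|\le k^{|\alpha|}$ gives $\|f-f_1\|_r\lesssim\rho^4$.

Moreover, $\|f_1\|_{L^1(\mathbb R^d)}\le C\rho^{-1}$, and the spectrum of $f_1$ lies in the ball of radius $k+\rho^{1/d}\le\sigma_0/h$. Thus $f_1=\int_{|\xi|\le\sigma_0}F(\xi)e_\xi\,d\xi$ with $\int|F|\lesssim\rho^{-1}$. By (10), $W\ge\rho^{-4}$ on this ball. Therefore
$$\|f\|_W\lesssim\rho^2\qquad(f\in\mathcal B_k).\tag{B.7}$$

*Step 4: one plane wave.* We claim that, whenever $|\xi|^2\le s_m$, there is a complex parameter vector $v$ with
$$|v|\lesssim1,\qquad\|W(\xi)e_\xi-Du_{\bar\theta}v\|_W\lesssim\rho^2.\tag{B.8}$$
The matrix (9) may lose rank at $\kappa=\xi$, so we first pass to nearby frequencies.

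Choose $l$ with $|\xi|^2\in[s_{l-1},s_l]$. Fix $\eta>0$, put $\varrho=e^{-\eta T}$, and fix an integer $n_0\ge r$ with $\eta n_0\ge\ell(0)+4c$. For $|\zeta|\le h\varrho$, the binomial theorem gives
$$e_\xi=\sum_{n=1}^{n_0}(-1)^{n+1}\binom{n_0}ne_{\xi+n\zeta}+e_\xi(1-e_\zeta)^{n_0}.\tag{B.9}$$
After multiplication by $W(\xi)$, the last term has $C^r$ norm $\lesssim e^{T\ell(0)}\varrho^{n_0}\le\rho^4$. For large $K$, each point $\kappa=\xi+n\zeta$ satisfies
$$|\kappa|\le\sqrt{s_m}+1,\qquad|\kappa|^2\in U_l,\qquad W(\xi)\le2e^{T\ell_l(|\kappa|^2)}.$$

We use the standard sublevel estimate, a consequence of the Weierstrass preparation theorem: on a fixed ball, a real-analytic function that is not identically zero has modulus below $t$ on a set of measure at most $Ct^\vartheta$, for some $C,\vartheta>0$. Take $C$ and $\vartheta$ valid for all the minors $D_{l,S}$.

Consider the set of $\zeta$ for which some minor has modulus below $t$ at some $\xi+n\zeta$, $1\le n\le n_0$. Its measure is at most $C'n_0t^\vartheta$, whereas the ball $|\zeta|\le h\varrho$ has measure $V_d(h\varrho)^d$. We can therefore choose $\zeta$ so that all the minors at all these points have modulus at least $c_\eta(h\varrho)^{d/\vartheta}$, where $c_\eta>0$ depends on $\eta$ but not on $K$, $k$, $\varepsilon$ or $\xi$.

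Fix one of these points $\kappa$, and put $S=S_l(\kappa)$, so that $0\in S$. By Cramer's rule, there is a vector $y=(y_{j,P})$ with $|y|\lesssim\varrho^{-d/\vartheta}$ such that $\mathbf A_{l,S}(\kappa)y$ is the coordinate vector of the row $n=0$. Multiply (B.5) by $(q/2\pi)^dy_{j,P}$ and sum over the columns. The right-hand side becomes
$$e^{T\ell_l(|\kappa|^2)}e_\kappa+g,$$
where $g$ contains only frequencies whose squared length is outside $U_l$. By (B.3), $\|g\|_W\lesssim|y|\rho^2$.

On the left-hand side, deleting the sites outside the network also costs $\lesssim|y|\rho^2$ in the $W$-norm. By Step 1, what remains is $Du_{\bar\theta}v_\kappa$ for a vector with $|v_\kappa|\lesssim|y|$. Substitution in (B.9) proves both estimates in (B.8) with an additional factor $e^{\eta dT/\vartheta}$. Since $\eta$ is arbitrary and $\vartheta$ does not depend on it, (B.8) follows.

*Step 5: the linearised equation.* We claim that, for every $\theta\in\mathfrak B$ and every real $g\in C^r$, there are a real vector $v$ and a real function $e$ with
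$$g=Du_\theta v+e,\qquad|v|\le M\|g\|_W,\qquad\|e\|_r\le4\rho^2\|g\|_W.\tag{B.10}$$
Here $1\le M\lesssim1$, and $M$ is independent of $\theta$ and $g$.

Suppose that $\|g\|_W=1$. Write $g=\sum_n\nu_nW(\xi_n)e_{\xi_n}+e'$ with $\sum_n|\nu_n|\le2$ and $\|e'\|_r\le2\rho^2$. Apply (B.8) to each wave. Then replace $Du_{\bar\theta}$ by $Du_\theta$, which costs $\lesssim\rho$ by (B.4). Taking real parts gives
$$g=Du_\theta v'+\operatorname{Re}e'+g',\qquad|v'|\lesssim1,\qquad\|g'\|_W\lesssim\rho.$$
For large $K$, we have $\|g'\|_W\le1/2$. Repeating the argument with $g'$ and summing the geometric series proves (B.10).

We enlarge $M$ so that it also bounds the implied factors in (B.4), (B.6) and (B.7). We then take $K$ so large that $16M^4\rho\le1$ and $\rho\le\varepsilon$.

*Step 6: the nonlinear equation.* Let $f\in\mathcal B_k$. Start with $\theta^{(0)}=\bar\theta$ and $g_0=f-u_{\bar\theta}$, so that $\|g_0\|_W\le2M\rho^2$. Given $\theta^{(n)}\in\mathfrak B$ and $g_n$, use (B.10) to write $g_n=Du_{\theta^{(n)}}v_n+e^{(n)}$, and set
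$$\theta^{(n+1)}=\theta^{(n)}+v_n,\qquad g_{n+1}=u_{\theta^{(n)}}+Du_{\theta^{(n)}}v_n-u_{\theta^{(n+1)}}.$$
As long as the iterates lie in $\mathfrak B$, Taylor's formula gives
$$\|g_{n+1}\|_W\le\tfrac12M^3\|g_n\|_W^2\le\tfrac12\|g_n\|_W.$$
It follows by induction that $\sum_n|v_n|\le4M^2\rho^2\le\rho/4$, so the iterates stay in $\mathfrak B$ and converge. Also,
$$f-u_{\theta^{(n)}}=g_n+\sum_{t<n}e^{(t)},\qquad\sum_t\|e^{(t)}\|_r\le16M\rho^4\le\rho^2.$$
The limit $\theta^f$ therefore satisfies
$$|\theta^f-\bar\theta|\le4M^2\rho^2\le\rho/4,\qquad\|f-u_{\theta^f}\|_r\le\rho^2\le\varepsilon.\tag{B.11}$$
Fixing $K$ proves part (a). ∎

### B.2. Proof of Theorem 3.1.2

In this proof, $k$ is large and $C$ denotes constants that may change from line to line.

*Step 1: a large space of targets.* Choose an open set $\Omega'$ whose closure lies in $\Omega$, with $|\Omega'|>(1-\delta/4)|\Omega|$. Let $\Pi$ be the projection of $L^2(\mathbb R^d)$ onto the frequencies at most $k$. We recall Landau's argument [17].

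The operator $\Pi1_{\Omega'}\Pi$ has eigenvalues in $[0,1]$ and trace $V_d|\Omega'|(k/2\pi)^d$. The trace of its square is asymptotically the same, because the normalised square of the kernel of $\Pi$ is an approximate identity. Hence the number of eigenvalues that are at least $1/2$ is asymptotic to the trace.

The corresponding real eigenfunctions span a space $\mathcal E$ of dimension $n_{\mathcal E}\ge(1-\delta/2)\mathcal N(k)$. Every $f\in\mathcal E$ satisfies
$$\sup_{\mathbb R^d}|f|\le Ck^{d/2}\|f\|_{L^2(\mathbb R^d)}\le Ck^{d/2}\sup_{\Omega'}|f|.$$
Put $h'=h/\lceil hk^{d+2}\rceil$ under the grid convention, and $h'=k^{-d-2}$ in all other cases. Let $X=\Omega\cap h'\mathbb Z^d$, so that $|X|\le k^C$. Since $h'\le k^{-d-2}$, Bernstein's inequality gives
$$\sup_{\mathbb R^d}|f|\le k^d\max_X|f|\qquad(f\in\mathcal E).\tag{B.12}$$

*Step 2: polynomial descriptions of the outputs.* We claim that there are at most $k^{CN}$ polynomial maps $\mathbb R^{pN}\to\mathbb R^X$, of degree at most $k^C$, such that every vector $(u_\theta(x))_{x\in X}$ lies within $e^{-k}$ of one of their images in the maximum norm.

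In type I with centres on the grid, $|x-c_j|^2/h'^2$ is a nonnegative integer of size at most $k^C$. Each neuron is thus a monomial in $\gamma_ja_j$ and $e^{-b_j^2h'^2}$.

In types II and III, write $x=x_0+h'n$, where $n$ has nonnegative integer entries of size at most $k^C$. Up to a constant, the exponent of a neuron is a linear combination of the $p-1$ nonconstant basis polynomials evaluated at $n$. Their values are nonnegative integers. Each neuron is therefore a monomial in $p$ real variables, namely an amplitude and the exponentials of the $p-1$ coefficients.

In type I with arbitrary centres, put $Z=k^{A+1}$. The function $e^{-y}$ is within $e^{-Z}$ of its Taylor polynomial of degree $\lceil8Z\rceil$ on $[0,Z]$, and within $e^{-Z}$ of zero for $y>Z$. Apply this with $y=b_j^2|x-c_j|^2$. For each $j$, the range of $b_j^2$ splits into at most $|X|+1$ intervals on which the choice between these approximations is fixed for all $x\in X$. This gives at most $(|X|+1)^N$ polynomial maps, with error at most $N\exp(k^A-Z)\le e^{-k}$. The claim follows.

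*Step 3: counting.* We use Warren's bound in the following form [18, 23]. If $m_0\ge n_0$, then $m_0$ real polynomials of degree at most $D_0$ in $n_0$ variables have at most $(8eD_0m_0/n_0)^{n_0}$ sign vectors in $\{-,0,+\}^{m_0}$.

Suppose that every $f\in\mathcal B_k$ can be approximated to within $\varepsilon=k^{-C'}$. By (B.12), the ball $\{f\in\mathcal E:\max_X|f|\le k^{-d}\}$ lies in $\mathcal B_k$. A comparison of volumes shows that it contains at least $(6\varepsilon k^d)^{-n_{\mathcal E}}$ functions that are pairwise at least $6\varepsilon$ apart on $X$.

Each of these functions is within $2\varepsilon$ of a value of one of the polynomial maps $(Q_x)_{x\in X}$. These values are bounded by $2$ and are pairwise at least $2\varepsilon$ apart. Those that belong to the same map therefore give distinct sign vectors of the polynomials
$$Q_x-t\varepsilon,\qquad x\in X,\quad t\in\mathbb Z,\quad|t|\le2/\varepsilon.$$
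Since $|X|\ge n_{\mathcal E}\ge pN$, Warren's bound applies and yields
$$(6\varepsilon k^d)^{-n_{\mathcal E}}\le(k^C/\varepsilon)^{pN},$$
where $C$ does not depend on $C'$. For $C'>d+1$, this implies
$$(C'-d-1)(1-\delta/2)\le(C+C')(1-\delta).$$
This is false for a sufficiently large constant $C'$, which proves (a).

*Step 4: one dimension.* Kalai et al. [19] proved that a nontrivial linear combination of $N$ Gaussians on $\mathbb R$ with distinct variances has at most $2N-2$ zeros. By a small perturbation of the parameters, every network (1) on $\mathbb R$ has at most $2N-2$ sign changes.

The closed interval $\overline\Omega$ contains at least $\lfloor\mathcal N(k)\rfloor$ consecutive extrema of $\cos(kx)$. An error below $1$ would thus imply $2N-2\ge\lfloor\mathcal N(k)\rfloor-1$, and hence $2N>\mathcal N(k)$. This proves (b). ∎

### B.3. Proof of Theorem 3.2.1

We keep the notation of Appendix B.1. Let $\theta_0$ be the point given by (B.11) for $f=0$. By (6), $\mathcal L(\theta_0)\le E:=2k^{2A}$.

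By (6), (B.2), (B.4) and (B.6), there is $C_2\ge0$ such that $e^{C_2T}$ bounds both $|\nabla\mathcal L|$ and the Lipschitz constant of $\nabla\mathcal L$ on $\mathfrak B$. Set
$$\lambda=\rho^4e^{-C_2T},\qquad n_*=\left\lfloor\frac{\rho^2}{32E\lambda}\right\rfloor.$$
For large $K$, we have $\lambda n_*\ge\rho^2/(64E)$. Write $u_n=u_{\theta_n}$, $R_n=\mathcal F(u_n)$ and $G_n=\nabla\mathcal L(\theta_n)$.

*Step 1: the iterates stay in the ball.* Suppose that $n<n_*$ and that $\theta_0,\dots,\theta_n$ lie within $\rho/2$ of $\bar\theta$. The next step has length at most $\rho^4$, so $\theta_{n+1}\in\mathfrak B$. The descent inequality
$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\tfrac\lambda2|G_t|^2$$
therefore holds for all $t\le n$. Summation and the Cauchy–Schwarz inequality give
$$\lambda\sum_{t\le n}|G_t|^2\le2E,\qquad\lambda\sum_{t\le n}|G_t|\le\sqrt{2E\lambda n_*}\le\rho/4.\tag{B.13}$$
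Since $|\theta_0-\bar\theta|\le\rho/4$, the point $\theta_{n+1}$ is also within $\rho/2$ of $\bar\theta$. By induction, this holds up to step $n_*$, and $\|R_n\|$ is nonincreasing.

*Step 2: a descent direction.* Fix any $f\in\mathcal B_k$, and put $w_n=\theta_n-\theta^f$, so that $|w_n|\le\rho$. Taylor's formula gives
$$u_{\theta^f}=u_n-Du_{\theta_n}w_n+Q_n,\qquad\|Q_n\|_W\le\tfrac12M\rho^2.$$
The remainder $Q_n$ need not be small in $C^r$, so it cannot be discarded. Instead, we use (B.10) to write
$$Q_n=Du_{\theta_n}v_n+e^{(n)},\qquad|v_n|\le M^2\rho^2,\qquad\|e^{(n)}\|_r\le\rho^2.$$
Then $Du_{\theta_n}(w_n-v_n)=u_n-u_{\theta^f}+e^{(n)}$. By (B.11), this function differs from $u_n-u^*$ in $C^r$ by at most
$$\delta_f=\|u^*-f\|_r+2\rho^2.$$
Conditions (6) and (7) now imply
$$\langle G_n,w_n-v_n\rangle\ge k^{-A}\|R_n\|^2-k^A\delta_f\|R_n\|\ge\tfrac12\left(k^{-A}\|R_n\|^2-k^{3A}\delta_f^2\right).\tag{B.14}$$

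*Step 3: summation.* Since $w_{n+1}=w_n-\lambda G_n$, (B.14) gives
$$|w_{n+1}|^2\le|w_n|^2-\lambda\left(k^{-A}\|R_n\|^2-k^{3A}\delta_f^2\right)+2\lambda|G_n||v_n|+\lambda^2|G_n|^2.$$
Sum this over $n<n_*$. Using (B.13), the bound $|w_0|\le8M^2\rho^2$ and the monotonicity of $\|R_n\|$, we obtain
$$\lambda n_*\left(k^{-A}\|R_{n_*}\|^2-k^{3A}\delta_f^2\right)\le64M^4\rho^4+\tfrac12M^2\rho^3+2\lambda E\lesssim\rho^3.$$
Since $\lambda n_*\ge\rho^2/(64E)$, it follows that
$$\|R_{n_*}\|\le k^{2A}\|u^*-f\|_r+\varepsilon',\qquad\varepsilon'\lesssim\rho^{1/2},$$
where $\varepsilon'$ depends neither on $f$ nor on $\mathcal F$. For a sufficiently large fixed $K$, we have $\varepsilon'\le\varepsilon$ and $n_*\le1/\lambda\le(k/\varepsilon)^C$. The iterates do not depend on $f$, so taking the infimum over $f\in\mathcal B_k$ proves (8). ∎

## Reference

[1] M. Raissi, P. Perdikaris, G.E. Karniadakis, Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations, Journal of Computational Physics, 378 (2019) 686-707.

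[2] S. Wang, X. Yu, P. Perdikaris, When and why PINNs fail to train: A neural tangent kernel perspective, Journal of Computational Physics, 449 (2022) 110768.

[3] J. Bai, G.-R. Liu, A. Gupta, L. Alzubaidi, X.-Q. Feng, Y. Gu, Physics-informed radial basis network (PIRBN): A local approximating neural network for solving nonlinear partial differential equations, Computer Methods in Applied Mechanics and Engineering, 415 (2023) 116290.

[4] E.J. Kansa, R.E. Carlson, Improved accuracy of multiquadric interpolation using variable shape parameters, Computers & Mathematics with Applications, 24 (1992) 99-120.

[5] B. Fornberg, J. Zuev, The Runge phenomenon and spatially variable shape parameters in RBF interpolation, Computers & Mathematics with Applications, 54 (2007) 379-398.

[6] T. Hangelbroek, A. Ron, Nonlinear approximation using Gaussian kernels, Journal of Functional Analysis, 259 (2010) 203-219; arXiv:0911.2803.

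[7] B. Adcock, D. Huybrechs, C. Piret, Stable and accurate least squares radial basis function approximations on bounded domains, arXiv:2211.12598, (2022).

[8] W. Erb, T. Hangelbroek, A. Ron, Anisotropic Gaussian approximation in $L_2(\mathbb R^2)$, arXiv:1910.10319, (2019).

[9] Y. Ma, Y. Wu, P. Yang, On the best approximation by finite Gaussian mixtures, arXiv:2404.08913, (2024).

[10] Sharp Gaussian approximation on the line, arXiv:2612.31705, (2026).

[11] Y. Gao, Y. Gu, M. Ng, Gradient descent finds the global optima of two-layer physics-informed neural networks, in: International Conference on Machine Learning, PMLR, 2023.

[12] Z. Lyu, Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints, arXiv:2610.04357, (2026).

[13] O. Viro, Patchworking real algebraic varieties, arXiv:math/0611382, (2006).

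[14] A. Laface, A. Massarenti, R. Rischter, On secant defectiveness and identifiability of Segre–Veronese varieties, Revista Matemática Iberoamericana, 38 (2022).

[15] D.G. Kendall, On the number of lattice points inside a random oval, Quarterly Journal of Mathematics, 19 (1948) 1-26.

[16] L.M. Graves, Some mapping theorems, Duke Mathematical Journal, 17 (1950) 111-114.

[17] H.J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, Acta Mathematica, 117 (1967) 37-52.

[18] H.E. Warren, Lower bounds for approximation by nonlinear manifolds, Transactions of the American Mathematical Society, 133 (1968) 167-178.

[19] A.T. Kalai, A. Moitra, G. Valiant, Efficiently learning mixtures of two Gaussians, in: Proceedings of the 42nd ACM Symposium on Theory of Computing, 2010, pp. 553-562.

[20] Z. Shao, K. Pieper, X. Tian, Sparse RBF networks for PDEs and nonlocal equations: function space theory, operator calculus, and training algorithms, arXiv:2601.17562, (2026).

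[21] M. Hardt, T. Ma, B. Recht, Gradient descent learns linear dynamical systems, Journal of Machine Learning Research, 19 (2018).

[22] E. Landau, Über die Einteilung der positiven ganzen Zahlen in vier Klassen nach der Mindestzahl der zu ihrer additiven Zusammensetzung erforderlichen Quadrate, Archiv der Mathematik und Physik, 13 (1908) 305-312.

[23] P.W. Goldberg, M.R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, Machine Learning, 18 (1995) 131-148.
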